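\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Gradient flows in the sliced Wasserstein metric]{Exponential speed-up of gradient flows in the sliced Wasserstein metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Gradient flows in the sliced Wasserstein metric were proposed as tractable substitutes for Wasserstein gradient flows. We show that in high dimensions they can converge exponentially faster. We consider the relative entropy with respect to a target on $\R^n$ whose log-density relative to the standard Gaussian is $R$-Lipschitz, for example any mixture of unit Gaussians with centers of norm at most $R$. For $R\le c\sqrt n$ we prove a sliced logarithmic Sobolev inequality with constant $C(1+R^2)$. The sliced flow therefore relaxes in time $O(1+R^2)$ from every source of finite entropy, while the Wasserstein flow can need time $e^{(1+o(1))R^2/2}$. Both the order $R^2$ and the scale $\sqrt n$ are optimal. We also derive the equation satisfied by the limits of the sliced JKO scheme, and show that a Fokker--Planck solution satisfies it exactly when it moves by shifts and scalings.
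\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Many methods in sampling and generative modeling move a source measure $\sigma$ towards a target $\mu$ by decreasing the relative entropy $\KL(\sigma|\mu)$. Steepest descent in the Wasserstein distance $W_2$ gives the Fokker--Planck equation \cite{JKO}. This approach has two well-known difficulties. Wasserstein distances are expensive to compute, and the flow is exponentially slow when $\mu$ has separated modes.

Slicing addresses the first difficulty by using only one-dimensional transport problems \cite{PKD,Bonnotte}. Li and Moosm\"uller \cite{LM} showed that the resulting slice-matching maps reproduce shifts and scalings exactly. They also showed that the gap between registration in $W_2$ and in the sliced distance $SW_2$ is governed by $W_2^2-nSW_2^2$. Their paper ends with the problem of understanding how Wasserstein and sliced-Wasserstein flows are related.

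Gradient flows in the metric $SW_2$ were developed by Bonet, Courty, Septier and Drumetz \cite{BCSD}. They record a conjecture of Santambrogio that the two flows are related, or even the same, and they observe nearly identical dynamics after a time change by the factor $n$. They leave the identification of the limit open, and conjecture that both flows reach the same equilibrium. Park and Slep\v{c}ev \cite{PS} showed, for potential energies, that the two notions of steepest descent agree at discrete measures and differ at smooth ones. They formally derived a higher-order equation for the sliced flow.

We study two questions for the relative entropy: (A) which equation does the sliced flow solve, and when is it the Wasserstein flow? (B) when the flows differ, how do their speeds of convergence compare? Our main result concerns (B). For a large class of multimodal targets, slicing also removes the second difficulty above.

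\subsection{The sliced JKO scheme}

Let $n\ge2$, and let $\gamma$ be the standard Gaussian measure on $\R^n$. Our targets belong to
\[
\cG(R)=\{\mu=e^{-U}\gamma:\ \mu(\R^n)=1,\ U\text{ is $R$-Lipschitz}\}.
\]
This class contains $\nu*\gamma$ for every probability measure $\nu$ on $\{|y|\le R\}$. Indeed, the gradient of $\log\int e^{x\cdot y-|y|^2/2}d\nu(y)$ is an average of points of that ball.

Write $F(\sigma)=\KL(\sigma|\mu)$. Given $\tau>0$ and $\sigma_0$ with $F(\sigma_0)<\infty$, the scheme of \cite{BCSD} is
\begin{equation}\label{eq:scheme}
\sigma_{k}=\argmin_{\sigma}\Big\{F(\sigma)+\frac{n}{2\tau}SW_2^2(\sigma,\sigma_{k-1})\Big\},\qquad k\ge1.
\end{equation}
The factor $n$ gives shifts and scalings the same cost as in $W_2$, so the two flows are compared on the same clock. Set $\rho^\tau_t=\sigma_{\lceil t/\tau\rceil}$. A \emph{sliced flow} is a curve $(\rho_t)_{t\geq0}$ such that, along some sequence $\tau\to0$, we have $\rho_t^\tau\to\rho_t$ weakly for every $t$.

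\subsection{Main contributions}

Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{theorem}[Exponential speed-up: summary of Theorem \ref{thm:lsi}, Corollary \ref{cor:rate} and Proposition \ref{prop:lower}]\label{intro:speed}\
\begin{enumerate}
\item If $\mu\in\cG(R)$ and $R\le c\sqrt n$, then every sliced flow satisfies
\[
F(\rho_t)\le \exp\Big(-\frac{t}{C(1+R^2)}\Big)F(\rho_0).
\]
The corresponding discrete bound holds for every step size $\tau$.
\item For the equal mixture of two unit Gaussians centered at $\pm Re_1$, $R\ge2$, the Wasserstein flow needs time at least $ce^{(R-1)^2/2}$.
\item For the same mixture, sliced flows need time at least $R^2/12$. If $R=r\sqrt n$ with $r>1$ fixed, they need time exponential in $n$.
\end{enumerate}
\end{theorem}

At $R=c\sqrt n$, the two relaxation times are thus of order $n$ and at least $e^{c'n}$. Part (1) makes no assumption on the number or the weights of the modes. The source may give no mass to some of them.

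\begin{theorem}[Limit equation and rigidity: summary of Propositions \ref{prop:EL}, \ref{prop:limit} and \ref{prop:rigid}]
Let $\mu\in\cG(R)$, with $R$ arbitrary.
\begin{enumerate}
\item The iterates \eqref{eq:scheme} satisfy the optimality condition of the Wasserstein scheme, with the optimal transport map replaced by the average slice-matching map.
\item Sliced flows exist, and each of them solves the system \eqref{eq:system}.
\item A positive solution of the Fokker--Planck equation solves \eqref{eq:system} if and only if its velocity has the form $x\mapsto a_tx+b_t$ with $a_t\in\R$ and $b_t\in\R^n$.
\end{enumerate}
\end{theorem}

We know of no earlier convergence rate for \eqref{eq:scheme} with general source and target. The classical logarithmic Sobolev constant on $\cG(R)$ is exponential in $R^2$, and this is unavoidable already for mixtures \cite{AS,CCN,BP}. Birth--death dynamics also cross energy barriers, but they add a reaction term, and the rates in \cite{LSW} assume a pointwise lower bound on $d\sigma_0/d\mu$. The results of \cite{CS,TBN} concern a different evolution, in which $SW_2^2$ is the energy and $W_2$ is the metric.

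The reason for Theorem \ref{intro:speed} is as follows. The Wasserstein flow stalls when $\log(d\sigma/d\mu)$ is flat on each mode and changes only in the low-probability region between modes. Along \eqref{eq:scheme}, its gradient is an average of functions of one projection each. We show that, outside a set of measure $e^{-cn}$, such an average is bounded pointwise by a constant times the square root of the energy dissipation. The regions between modes have measure at least of order $e^{-CR^2}$, so they do not fit inside this exceptional set.

\subsection{Structure of the paper}

Section \ref{sec:prelim} fixes notation and recalls the inequalities we use. Section \ref{sec:eq} treats question (A). Section \ref{sec:lsi} proves the sliced logarithmic Sobolev inequality, and Section \ref{sec:rates} derives convergence rates and lower bounds. Section \ref{sec:concl} lists what remains open. The remaining proofs are in the appendices.

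\section{Preliminaries}\label{sec:prelim}

Let $u$ be the uniform probability measure on $S^{n-1}$, and let $\sigma^\theta$ be the image of $\sigma$ under $x\mapsto\theta\cdot x$. Then
\[
SW_2^2(\sigma,\eta)=\int W_2^2(\sigma^\theta,\eta^\theta)\,du(\theta).
\]
For absolutely continuous $\sigma$, let $T_{\sigma^\theta}^{\eta^\theta}$ be the increasing transport map. The slice-matching map associated with $P=[\theta_1,\dots,\theta_n]\in O(n)$ is $T_{\sigma,\eta;P}(x)=\sum_iT_{\sigma^{\theta_i}}^{\eta^{\theta_i}}(\theta_i\cdot x)\theta_i$, see \cite{LM}.

We regard $\HH=S^{n-1}\times\R$ as the space of hyperplanes $\{\theta\cdot x=s\}$. Let $\hat\sigma$ be the law of $(\theta,\theta\cdot x)$ under $u\otimes\sigma$. In particular $\hat\gamma=u\otimes N(0,1)$. The Gaussian Radon transform and its adjoint are
\[
\cR g(\theta,s)=\int g\big(s\theta+z-(\theta\cdot z)\theta\big)d\gamma(z),\qquad
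\cR^*\phi(x)=\int\phi(\theta,\theta\cdot x)\,du(\theta).
\]
Thus $\int\phi\,\cR g\,d\hat\gamma=\int g\,\cR^*\phi\,d\gamma$, and $\sigma=g\gamma$ implies $\hat\sigma=(\cR g)\hat\gamma$. For a Borel function $v\in L^2(\hat\sigma)$ put
\[
\cB v(x)=n\int v(\theta,\theta\cdot x)\,\theta\,du(\theta),\qquad Q_v=n\,\cR^*(v^2).
\]
Since $n\int\theta\theta^tdu=\Id$, we have
\begin{equation}\label{eq:Q}
|\cB v|^2\le Q_v\quad\sigma\text{-a.e.},\qquad \int Q_v\,d\sigma=n\int v^2d\hat\sigma .
\end{equation}

We use the entropy inequality $\int\phi\,d\sigma\le\KL(\sigma|\eta)+\log\int e^\phi d\eta$ and its consequence
\begin{equation}\label{eq:ent}
\sigma(A)\le\frac{\KL(\sigma|\eta)+\log2}{\log(1/\eta(A))}.
\end{equation}
Let $\mu=e^{-U}\gamma\in\cG(R)$ and $V=|x|^2/2+U$. With $\bar U=\int Ud\gamma$, Gaussian concentration \cite{BGL} gives $\int e^{\lambda(U-\bar U)}d\gamma\le e^{\lambda^2R^2/2}$. Since $\int e^{-U}d\gamma=1$, we get $0\le\bar U\le R^2/2$. Hence
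\begin{equation}\label{eq:U}
\int e^{\lambda U}d\gamma\le e^{(\lambda_++\lambda^2)R^2/2}\quad(\lambda\in\R),\qquad \mu(A)\le e^{R^2}\gamma(A)^{1/2}.
\end{equation}
The Fisher information of $\sigma=h\mu$ is $I(\sigma)=4\int|\nabla\sqrt h|^2d\mu$. We have
\begin{equation}\label{eq:defect}
\KL(\sigma|\gamma)\le I(\sigma)+R^2,\qquad F(\sigma)\le2I(\sigma)+3R^2.
\end{equation}
The first bound follows from the Gaussian logarithmic Sobolev inequality \cite{BGL}. For the second, write $F(\sigma)=\KL(\sigma|\gamma)+\int Ud\sigma$ and use the entropy inequality with \eqref{eq:U}. We also have the classical inequality \cite{AS,BP}
\begin{equation}\label{eq:classical}
F(\sigma)\le Ce^{CR^2}I(\sigma).
\end{equation}

Let $\ell(p)=p\sqrt{\log(e/p)}$ and $\ell(0)=0$. This function is concave and strictly increasing on $[0,1]$. Linear functions on the sphere are subgaussian, so for $A\subset S^{n-1}$ and $y\in\R^n$,
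\begin{equation}\label{eq:sphere}
\int_A|\theta\cdot y|\,du\le\frac{C|y|}{\sqrt n}\,\ell(u(A)),\qquad \|\theta\cdot y\|_{L^6(u)}\le\frac{C|y|}{\sqrt n}.
\end{equation}

On $\HH$ we give the sphere radius $\sqrt n$, so that $|\nabla\phi|^2=|\partial_s\phi|^2+n^{-1}|\nabla_\theta\phi|^2$. For $n\ge4$, both $(\R^n,\gamma)$ and $(\HH,\hat\gamma)$ have Bakry--\'Emery curvature at least $1/2$. By the Bakry--Ledoux isoperimetric inequality \cite{BL}, a set of measure $p\le1/2$ in either space has perimeter at least $c\,\ell(p)$. Let $\eta\in\{\gamma,\hat\gamma\}$ and $\phi\in W^{1,1}(\eta)$. The coarea formula then gives
\begin{equation}\label{eq:iso}
(r'-r)\,\ell\big(\eta\{\phi\ge r'\}\big)\le C\int_{\{\phi>r\}}|\nabla\phi|\,d\eta
\end{equation}
whenever $r<r'$ and $\eta\{\phi>r\}\le1/2$. It also gives Cheeger's inequality $\int|\phi-\operatorname{med}\phi|\,d\eta\le C\int|\nabla\phi|\,d\eta$.

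\section{Slice velocities, the limit equation and rigidity}\label{sec:eq}

In this section $\mu\in\cG(R)$, with no restriction on $R$.

\subsection{Slice velocities and slice-matching maps}

\begin{definition}[Slice velocity and sliced Fisher information]
A function $v\in L^2(\hat\sigma)$ is a slice velocity of the probability measure $\sigma=h\mu$ if $h\in W^{1,1}_{\rm loc}$ and $\nabla h=-h\,\cB v$. Equivalently, $\nabla\sigma+\sigma\nabla V=-\sigma\,\cB v$ in the sense of distributions. We set
\[
J(\sigma)=\inf\Big\{n\int v^2d\hat\sigma:\ v\text{ is a slice velocity of }\sigma\Big\},\qquad\inf\emptyset=\infty.
\]
\end{definition}

By \eqref{eq:Q}, we have $I\le J$. The next proposition adapts the variational argument of \cite{JKO}. For existence and optimality conditions on compact domains, see \cite{BCSD,CT}.

\begin{proposition}\label{prop:EL}
Each step of \eqref{eq:scheme} has a unique minimizer, and
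\[
v_k(\theta,s)=\frac1\tau\Big(s-T_{\sigma_k^\theta}^{\sigma_{k-1}^\theta}(s)\Big)
\]
is a slice velocity of $\sigma_k$. In other words, if $\mathbf P$ is Haar distributed on $O(n)$, then
\[
\mathbb E\,T_{\sigma_k,\sigma_{k-1};\mathbf P}(x)=x+\tau\nabla\log\frac{d\sigma_k}{d\mu}(x)\qquad\sigma_k\text{-a.e.}
\]
Moreover,
\begin{equation}\label{eq:descent}
\frac\tau2J(\sigma_k)\le\frac n{2\tau}SW_2^2(\sigma_k,\sigma_{k-1})\le F(\sigma_{k-1})-F(\sigma_k).
\end{equation}
\end{proposition}

\begin{proof}
The sublevel sets of $F$ are weakly compact and have bounded second moments. The function $SW_2^2(\cdot,\sigma_{k-1})$ is convex and weakly lower semicontinuous, and $F$ is strictly convex. This gives existence and uniqueness.

Let $\xi\in C_c^\infty(\R^n;\R^n)$ and $\eta_\eps=(\operatorname{id}+\eps\xi)_\sharp\sigma_k$. For small $|\eps|$,
\begin{align*}
F(\eta_\eps)-F(\sigma_k)&=\int\big[V(x+\eps\xi)-V(x)-\log\det(\Id+\eps D\xi)\big]d\sigma_k,\\
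SW_2^2(\eta_\eps,\sigma_{k-1})&\le\iint\big|\tau v_k(\theta,\theta\cdot x)+\eps\,\theta\cdot\xi(x)\big|^2du\,d\sigma_k,
\end{align*}
with equality at $\eps=0$. The resulting upper bound for the objective is minimal at $\eps=0$. Differentiating it gives
\begin{equation}\label{eq:EL}
\int(\operatorname{div}\xi-\nabla V\cdot\xi)\,d\sigma_k=\int\cB v_k\cdot\xi\,d\sigma_k .
\end{equation}
So $v_k$ is a slice velocity. Each column of $\mathbf P$ has law $u$, so $\tau\cB v_k(x)=x-\mathbb E\,T_{\sigma_k,\sigma_{k-1};\mathbf P}(x)$. Finally, $\tau^2\int v_k^2d\hat\sigma_k=SW_2^2(\sigma_k,\sigma_{k-1})$, and comparison with the competitor $\sigma_{k-1}$ gives \eqref{eq:descent}.
\end{proof}

\subsection{The limit equation and the role of shifts and scalings}

\begin{proposition}\label{prop:limit}
Let $F(\sigma_0)<\infty$. Every sequence $\tau\to0$ has a subsequence along which $\rho^\tau$ converges to a sliced flow. Every sliced flow satisfies
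\begin{equation}\label{eq:holder}
nSW_2^2(\rho_t,\rho_{t'})\le2|t-t'|F(\rho_0).
\end{equation}
Furthermore, there is $v$ with $n\int_0^\infty\!\int v_t^2\,d\hat\rho_t\,dt\le2F(\rho_0)$ such that
\begin{equation}\label{eq:system}
\partial_t\hat\rho_t+\partial_s(v_t\hat\rho_t)=0,\qquad\nabla\rho_t+\rho_t\nabla V=-\rho_t\,\cB v_t,
\end{equation}
in the sense of distributions on $(0,\infty)\times\HH$ and $(0,\infty)\times\R^n$, respectively.
\end{proposition}

\begin{proof}
See Appendix \ref{app:limit}.
\end{proof}

The Wasserstein flow of $F$ is the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_t\rho_t+\operatorname{div}(\rho_tw_t)=0,\qquad w_t=-\nabla\log\frac{d\rho_t}{d\mu}.
\end{equation}
The next result is a dynamic counterpart of a fact from \cite{LM}: shifts and scalings are the only differentiable maps compatible with every orthonormal basis. See also \cite{Han} for the equality case in $nSW_2^2\le W_2^2$.

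\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\rho_t$ solve \eqref{eq:FP} on a bounded open time interval, with positive continuous densities and $\int I(\rho_t)dt<\infty$. Then \eqref{eq:system} holds on this interval for some $v\in L^2(d\hat\rho_tdt)$ if and only if, for a.e.\ $t$, we have $w_t(x)=a_tx+b_t$ with $a_t\in\R$ and $b_t\in\R^n$.
\end{proposition}

\begin{proof}
Let $\bar w_t(\theta,s)$ be the conditional mean of $\theta\cdot w_t(x)$ under $\rho_t$, given $\theta\cdot x=s$. Projecting \eqref{eq:FP} gives $\partial_t\hat\rho+\partial_s(\bar w\hat\rho)=0$. If $w_t=a_tx+b_t$, then $\bar w_t=a_ts+b_t\cdot\theta$ and $\cB\bar w_t=w_t$. So $v=\bar w$ solves \eqref{eq:system}.

Conversely, assume \eqref{eq:system}. Then $(v-\bar w)\hat\rho$ is a finite measure with zero $s$-derivative, so $v=\bar w$. Hence $w_t=\cB\bar w_t$ for a.e.\ $t$, and
\[
n\iint(\theta\cdot w_t)^2du\,d\rho_t=\int w_t\cdot\cB\bar w_t\,d\rho_t=n\int\bar w_t^2\,d\hat\rho_t.
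\]
This is equality in the conditional Jensen inequality. Thus, for a.e.\ $\theta$, the function $\theta\cdot w_t(x)$ depends only on $\theta\cdot x$. It follows that $\theta^t(Dw_t)y=0$ as a distribution whenever $y\perp\theta$, and by continuity this holds for every $\theta$. Therefore $Dw_t=a\Id$ for a scalar distribution $a$. Given $j$, choose $i\ne j$. Then $\partial_ja=\partial_i\partial_j(w_t)_i=0$, so $a$ is constant.
\end{proof}

\begin{example}
Let $\mu=\gamma$ and $\sigma_0=N(0,\Sigma)$, where $\Sigma>0$ is not a multiple of $\Id$. The solution of \eqref{eq:FP} has velocity $(\Sigma_t^{-1}-\Id)x$, where $\Sigma_t=\Id+e^{-2t}(\Sigma-\Id)$. So it does not agree with a sliced flow on any time interval.
\end{example}

\section{A sliced logarithmic Sobolev inequality}\label{sec:lsi}

This section proves our main result.

\begin{theorem}\label{thm:lsi}
There are universal constants $c_*,C_*>0$ such that, if $\mu\in\cG(R)$ and $R\le c_*\sqrt n$, then every probability measure $\sigma\ll\mu$ satisfies
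\[
F(\sigma)\le C_*(1+R^2)\,J(\sigma).
\]
\end{theorem}

\subsection{Two estimates for the Radon transform}

The first lemma turns an integral bound on $\HH$ into a pointwise bound on most of $\R^n$. It is related to the sampling theorem for random hyperplanes of Klartag and Regev \cite{KR}. The second lemma shows that $\cR$ reduces gradients by a factor of order $\sqrt n$. Both are proved in Appendix \ref{app:radon}.

\begin{lemma}\label{lem:back}
There are universal constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and every Borel function $\phi\ge0$ on $\HH$,
\[
\gamma\big\{\cR^*\phi>3\|\phi\|_{L^{6/5}(\hat\gamma)}\big\}\le e^{-c_0n}.
\]
\end{lemma}

We decrease $c_0$ if necessary, so that also $\gamma\{|x|>2\sqrt n\}\le e^{-c_0n}$.

\begin{lemma}\label{lem:grad}
If $g\in W^{1,2}(\gamma)$, then $\cR g\in W^{1,1}(\hat\gamma)$. For every Borel set $B\subset\HH$,
\[
\int_B|\nabla\cR g|\,d\hat\gamma\le\frac C{\sqrt n}\int\Big(1+\frac{|x|}{\sqrt n}\Big)\ell(\cR^*1_B)\,|\nabla g|\,d\gamma .
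\]
\end{lemma}

\subsection{A pointwise bound outside an exponentially small set}

We would like to apply Lemma \ref{lem:back} to a slice velocity $v$. However, $v$ is controlled only in $L^2(\hat\sigma)$, so we need a lower bound on the density of $\hat\sigma$. To get this from Lemma \ref{lem:grad}, we in turn need a bound on $\cB v$. We prove both bounds together, by an induction over level sets in the manner of De Giorgi.

\begin{proposition}\label{prop:point}
There are universal constants $\delta,c_1,C_1>0$ with the following property. Let $1\le R\le\delta\sqrt n$ and $\mu\in\cG(R)$. Let $\sigma=g\gamma$ have a slice velocity $v$ with $0<D:=n\int v^2d\hat\sigma\le R^2$. Then
\[
\int_{\{|\cB v|>C_1\sqrt D\}}\min(g,1)\,d\gamma\le e^{-c_1n}.
\]
\end{proposition}

\begin{proof}
The constants $C$ below do not depend on $\delta\le1$ or on the induction index. Since $n\ge\delta^{-2}$, we may assume that $n$ is large. Pointwise statements about $\cB v$ are meant $\sigma$-a.e.

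\emph{Step 1: truncation.} By \eqref{eq:defect}, $\KL(\sigma|\gamma)\le2R^2$. The entropy inequality with $\phi=|x|^2/4$ then gives $\int|x|^2d\sigma\le Cn$. Put
\[
M=e^{12R^2},\qquad\tilde g=\min(g,M),\qquad m=\cR\tilde g .
\]
Since $\gamma\{g>M\}\le1/M$, \eqref{eq:ent} gives $\sigma\{g>M\}\le1/4$. Also $m\hat\gamma\le\hat\sigma$. Hence
\begin{equation}\label{eq:m}
\int m\,d\hat\gamma\ge\frac34,\qquad\int v^2m\,d\hat\gamma\le\frac Dn .
\end{equation}
From $\nabla g=-g(\nabla U+\cB v)$ and \eqref{eq:Q} we get
\begin{equation}\label{eq:gt}
|\nabla\tilde g|\le\tilde g\,(R+|\cB v|),\qquad\int\tilde g\,(R+|\cB v|)^2d\gamma\le4R^2 .
\end{equation}
In particular $\tilde g\in W^{1,2}(\gamma)$. Define
\[
B_j=\{m<2^{-j-2}\},\qquad\eps_j=2^{-12j-1},\qquad j_*=\lfloor c_0n/40\rfloor .
\]
We claim that
\begin{equation}\label{eq:claim}
\hat\gamma(B_j)\le\eps_j\qquad\text{for }0\le j\le j_* .
\end{equation}
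Lemma \ref{lem:grad} with $B=\HH$, \eqref{eq:gt} and Cauchy--Schwarz give $\int|\nabla m|\,d\hat\gamma\le C\delta$. For small $\delta$, Cheeger's inequality and \eqref{eq:m} show that every median of $m$ is at least $1/2$. This proves the case $j=0$.

\emph{Step 2: from the lower bound to the velocity.} Assume \eqref{eq:claim} for all $j\le k$, where $k\le j_*$. Then
\[
\int_{B_k^c}m^{-3}d\hat\gamma\le4^3+\sum_{j<k}2^{3(j+3)}\eps_j\le C .
\]
Let $v'=v1_{B_k^c}$. By H\"older's inequality and \eqref{eq:m},
\[
\int|v'|^{3/2}d\hat\gamma\le\Big(\int v^2m\,d\hat\gamma\Big)^{3/4}\Big(\int_{B_k^c}m^{-3}d\hat\gamma\Big)^{1/4}\le C\Big(\frac Dn\Big)^{3/4}.
\]
Apply Lemma \ref{lem:back} to $|v'|^{5/4}$ and to $1_{B_k}$, and write $p=\cR^*1_{B_k}$. We obtain a set $N_k$ with $\gamma(N_k)\le3e^{-c_0n}$, outside of which
\begin{equation}\label{eq:good}
|x|\le2\sqrt n,\qquad\big(\cR^*|v'|^{5/4}\big)^{4/5}\le C\sqrt{D/n},\qquad p\le3\eps_k^{5/6}.
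\end{equation}
Let $y$ be a unit vector and $x\notin N_k$. H\"older's inequality on the sphere with exponents $(5/4,5)$, together with \eqref{eq:sphere}, gives $|y\cdot\cB v'|\le C\sqrt D$. With exponents $(2,6,3)$ it gives $|y\cdot\cB(v1_{B_k})|\le CQ_v^{1/2}p^{1/3}$. Therefore
\begin{equation}\label{eq:Bv}
|\cB v|\le C\sqrt D+CQ_v^{1/2}p^{1/3}\qquad\text{outside }N_k .
\end{equation}

\emph{Step 3: from the velocity to the next lower bound.} We estimate the right side of Lemma \ref{lem:grad} for $\tilde g$ and $B_k$. Since $\ell(p)p^{1/3}\le Cp^{13/10}$, the bounds \eqref{eq:gt}, \eqref{eq:good} and \eqref{eq:Bv} give
\[
\int_{N_k^c}\Big(1+\frac{|x|}{\sqrt n}\Big)\ell(p)|\nabla\tilde g|\,d\gamma
\le CR\int\ell(p)\tilde g\,d\gamma+C\eps_k^{13/12}\int Q_v^{1/2}d\sigma .
\]
The measure $\tilde g\gamma$ has mass at most one, and $\int p\tilde g\,d\gamma=\int_{B_k}m\,d\hat\gamma\le2^{-k}\eps_k$. By Jensen's inequality,
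\[
\int\ell(p)\tilde g\,d\gamma\le\ell(2^{-k}\eps_k)\le C2^{-k}\ell(\eps_k).
\]
Also $\eps_k^{13/12}\le2^{-k}\eps_k$ and $\int Q_v^{1/2}d\sigma\le R$.

On $N_k$ we use $\ell\le1$, $\tilde g\le M$, \eqref{eq:gt} and H\"older's inequality. If $\delta^2\le c_0/72$, then
\[
\int_{N_k}\Big(1+\frac{|x|}{\sqrt n}\Big)|\nabla\tilde g|\,d\gamma\le CRM^{1/2}\gamma(N_k)^{1/3}\le CRe^{-c_0n/4}.
\]
This is at most $CR2^{-k}\eps_k$, because $k\le c_0n/40$ and $13\log2<10$. Altogether,
\[
\int_{B_k}|\nabla m|\,d\hat\gamma\le C\delta\,2^{-k}\ell(\eps_k).
\]
Now apply \eqref{eq:iso} to $\phi=-m$, with $r=-2^{-k-2}$ and $r'=-2^{-k-3}$. For small $\delta$, it gives
\[
\ell(\hat\gamma(B_{k+1}))\le C\delta\,\ell(\eps_k)\le2^{-12}\ell(\eps_k)\le\ell(\eps_{k+1}).
\]
This completes the induction and proves \eqref{eq:claim}.

\emph{Step 4: conclusion.} Use \eqref{eq:good} and \eqref{eq:Bv} with $k=j_*$. They show that $|\cB v|\le C_1\sqrt D$ outside
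\[
N_{j_*}\cup\{Q_v>D\eps_{j_*}^{-5/9}\}.
\]
The first set has $\gamma$-measure at most $3e^{-c_0n}$. By \eqref{eq:Q}, the second has $\sigma$-measure at most $\eps_{j_*}^{5/9}$. The measure $\min(g,1)\gamma$ is dominated by both $\gamma$ and $\sigma$, and the result follows.
\end{proof}

\subsection{From the pointwise bound to entropy}

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
Let $v$ be a slice velocity of $\sigma=h\mu=g\gamma$, and let $D=n\int v^2d\hat\sigma\ge I(\sigma)$. We must show $F(\sigma)\le C(1+R^2)D$. If $R\le1$ or $D=0$, this follows from \eqref{eq:classical}. If $D\ge1$, it follows from \eqref{eq:defect}. So assume $0<D\le1\le R$.

Let $k=\lceil\Lambda R^2\rceil$. We first choose a large universal constant $\Lambda$, and then a small $c_*\le\delta$. In Steps 1 and 2, the constants $C$ do not depend on $\Lambda$.

\emph{Step 1: the truncated log-density.} Let $f=\max(-k,\min(\log h,k))$. Put $S=\{|\cB v|>C_1\sqrt D\}$ and $\omega=\min(g,1)\gamma$. Almost everywhere on $\{\nabla f\ne0\}$, we have $|\nabla f|=|\cB v|$ and $\min(g,1)\ge e^{-k-U_+}$. H\"older's inequality with exponents $(2,4,4)$, \eqref{eq:U} and Proposition \ref{prop:point} give
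\[
\int_S|\nabla f|\,d\gamma\le e^k\int_S|\cB v|e^{U_+}d\omega\le e^k\sqrt D\,(1+e^{10R^2})^{1/4}e^{-c_1n/4}.
\]
For small $c_*$, this is at most $2^{-k}\sqrt D$. Hence, for every Borel set $A$,
\begin{equation}\label{eq:almostlip}
\int_A|\nabla f|\,d\gamma\le C\sqrt D\,\big(\gamma(A)+2^{-k}\big).
\end{equation}

\emph{Step 2: concentration.} Choose $b_1\le b_2\le\cdots$ with $\gamma\{f>b_j\}\le2^{-j}\le\gamma\{f\ge b_j\}$. By \eqref{eq:iso} and \eqref{eq:almostlip},
\[
b_{j+1}-b_j\le C\sqrt{D/j}\qquad(1\le j<k).
\]
Sum over $j$, and argue in the same way for $-f$, starting from its median $-b_1$. We obtain an interval $[a,b]$ such that
\begin{equation}\label{eq:Delta}
\Delta:=b-a\le C\sqrt{Dk},\qquad\gamma(N)\le2^{1-k},\quad\text{where }N=\{f\notin[a,b]\}.
\end{equation}
For large $\Lambda$, the bounds \eqref{eq:U}, \eqref{eq:ent} and $\KL(\sigma|\gamma)\le2R^2$ imply
\[
\mu(N)\le e^{-6R^2},\qquad\sigma(N)\le1/2 .
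\]
If $a>\log2$, then $h>2$ outside $N$, contradicting $\int h\,d\mu=1$. If $b<-\log2$, then $h<1/2$ outside $N$, contradicting $\sigma(N^c)\ge1/2$. So $[a,b]$ contains $\log\alpha$ for some $\alpha\in[1/2,2]$. For large $\Lambda$ we have $1+C\sqrt k<k$, and thus $[a,b]\subset(-k,k)$. Consequently $N=\{\log h\notin[a,b]\}$.

\emph{Step 3: the tails.} Let $\zeta=\operatorname{dist}(\sqrt h,[e^{a/2},e^{b/2}])$ and $Z=\int\zeta^2d\mu<\infty$. Then $\zeta$ vanishes outside $N$, and $4\int|\nabla\zeta|^2d\mu\le D$. Suppose $Z>0$. Applying Jensen's inequality and \eqref{eq:defect} to the probability measure $\zeta^2\mu/Z$, we get
\[
6R^2Z\le\int\zeta^2\log(\zeta^2/Z)\,d\mu\le2D+3R^2Z .
\]
Hence $Z\le D\le1$, and the middle term is at most $4D$. Using $y\log(e+y)\le y\log y+e$ with $y=\zeta^2/Z$, we conclude that
\begin{equation}\label{eq:tail}
\int\zeta^2\log(e+\zeta^2)\,d\mu\le7D .
\end{equation}
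This also holds if $Z=0$.

\emph{Step 4: the entropy.} Let $\Psi=h\log(h/\alpha)-h+\alpha$. Since $\alpha-1-\log\alpha\ge0$, we have $F(\sigma)\le\int\Psi\,d\mu$. We claim that
\begin{equation}\label{eq:Psi}
\Psi\le C\Delta^2(1+h)+C\zeta^2\log(e+\zeta^2).
\end{equation}
There are three cases.
\begin{enumerate}
\item If $\Delta\le1$, use the elementary bound $\Psi\le C(\sqrt h-\sqrt\alpha)^2\log(e+h)$. Here $|\sqrt h-\sqrt\alpha|\le\zeta+C\Delta$ and $h\le C(1+\zeta^2)$.
\item If $\Delta>1$ and $h\le4e^b$, then $\Psi\le2+(\Delta+\log4)h$.
\item If $\Delta>1$ and $h>4e^b$, then $h\le4\zeta^2$ and $\Psi\le h\log(2h)$.
\end{enumerate}
Each case gives \eqref{eq:Psi}. Integrating it and using \eqref{eq:Delta} and \eqref{eq:tail}, we obtain $F(\sigma)\le CDk\le CR^2D$.
\end{proof}

\section{Convergence rates and multimodal targets}\label{sec:rates}

\begin{corollary}[Convergence from every source]\label{cor:rate}
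Let $\mu\in\cG(R)$. Put $K=C_*(1+R^2)$ if $R\le c_*\sqrt n$, and otherwise let $K$ be the constant in \eqref{eq:classical}. If $F(\sigma_0)<\infty$, then for every $\tau>0$ and every sliced flow starting at $\sigma_0$,
\[
F(\sigma_k)\le\Big(1+\frac\tau{2K}\Big)^{-k}F(\sigma_0),\qquad F(\rho_t)\le e^{-t/(2K)}F(\sigma_0).
\]
Moreover, $nSW_2^2(\sigma_0,\mu)\le50K\,F(\sigma_0)$.
\end{corollary}

\begin{proof}
In both cases $F\le KJ$, so \eqref{eq:descent} gives the first bound. The second follows by lower semicontinuity of $F$. For the last we use a discrete form of the argument of Otto and Villani \cite{OV}. Take $\tau=2K$. Then $\sigma_k\to\mu$ weakly, and \eqref{eq:descent} gives
\[
\sqrt n\,SW_2(\sigma_0,\mu)\le\sum_{k\ge0}\big(4K2^{-k}F(\sigma_0)\big)^{1/2}\le7\sqrt{KF(\sigma_0)}.\qedhere
\]
\end{proof}

In particular, the long-time limit conjectured in \cite{BCSD} is correct for the relative entropy on every class $\cG(R)$.

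\begin{example}
Let $\nu$ be any probability measure on $[-1,1]^n$, for instance a distribution of images with $n$ pixels. Let $\mu=\nu*N(0,\lambda^2\Id)$ with $\lambda\ge1/c_*$, a threshold that does not depend on $n$. Rescaling space by $\lambda$ and time by $\lambda^2$ shows that the conclusions of Corollary \ref{cor:rate} hold with $K=C_*(\lambda^2+n)$.
\end{example}

A mixture of two Gaussians separates the two flows. It also shows that Theorem \ref{thm:lsi} is optimal up to the values of $c_*$ and $C_*$.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $R\ge2$, $\gamma_\pm=N(\pm Re_1,\Id)$ and $\mu=\frac12(\gamma_++\gamma_-)$.
\begin{enumerate}
\item The solution of \eqref{eq:FP} starting at $\gamma_+$ has $F(\rho_0)\le\log2$, and $F(\rho_t)\ge1/8$ for all $t\le ce^{(R-1)^2/2}$.
\item Suppose $t$ is such that every source of finite entropy admits a sliced flow with $F(\rho_t)\le F(\rho_0)/8$. Then $t\ge R^2/12$. If $R=r\sqrt n$ with $r>1$ fixed, then, as $n\to\infty$,
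\[
t\ge\exp\Big(\frac n2\big(r^2-1-2\log r\big)-o(n)\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The bound $t\ge R^2/12$ comes from the displacement of the mean. Slicing does not make shifts cheaper, and for $R\le c_*\sqrt n$ their cost determines the relaxation time of this mixture up to a constant factor.

\section{Conclusion}\label{sec:concl}

For the relative entropy, the Wasserstein flow solves the sliced equation only along shifts and scalings. In general the two flows can have very different time scales. On $\cG(R)$ with $R\le c_*\sqrt n$, the worst-case relaxation time drops from exponential in $R^2$ to order $1+R^2$.

Several questions remain. We have not proved uniqueness for \eqref{eq:system}, and our estimates are stated for every limit of the scheme. We do not know the best value of $c_*$, which is at most one, or whether $\gamma$ can be replaced by a general strongly log-concave measure. Finally, our results concern exact minimizers in \eqref{eq:scheme}. They do not bound the cost of computing a step, or cover approximations with finitely many particles or directions.

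\begin{thebibliography}{99}
\bibitem{AS} S. Aida and I. Shigekawa, \emph{Logarithmic Sobolev inequalities and spectral gaps: perturbation theory}, J. Funct. Anal. 126 (1994).
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{BL} D. Bakry and M. Ledoux, \emph{L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator}, Invent. Math. 123 (1996).
\bibitem{BCSD} C. Bonet, N. Courty, F. Septier and L. Drumetz, \emph{Efficient gradient flows in sliced-Wasserstein space}, Trans. Mach. Learn. Res. (2022).
\bibitem{Bonnotte} N. Bonnotte, \emph{Unidimensional and evolution methods for optimal transportation}, PhD thesis, Universit\'e Paris-Sud, 2013.
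\bibitem{BP} G. Brigati and F. Pedrotti, \emph{Heat flow, log-concavity, and Lipschitz transport maps}, arXiv:2404.15205.
\bibitem{CT} J. Candau-Tilh, \emph{Wasserstein and sliced-Wasserstein distances}, Master's thesis, 2020.
\bibitem{CCN} H.-B. Chen, S. Chewi and J. Niles-Weed, \emph{Dimension-free log-Sobolev inequalities for mixture distributions}, J. Funct. Anal. 281 (2021).
\bibitem{CS} G. Cozzi and F. Santambrogio, \emph{Long-time asymptotics of the sliced-Wasserstein flow}, arXiv:2405.06313.
\bibitem{HL} P. Hall and K.-C. Li, \emph{On almost linearity of low dimensional projections from high dimensional data}, Ann. Statist. 21 (1993).
\bibitem{Han} B.-X. Han, \emph{Rigidity and quantitative stability of the sliced Wasserstein deficit}, preprint, 2026. (Cited from memory and not used in any proof.)
\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal. 29 (1998).
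\bibitem{KR} B. Klartag and O. Regev, \emph{Quantum one-way communication can be exponentially stronger than classical communication}, Proc. STOC, 2011.
\bibitem{LM} S. Li and C. Moosm\"uller, \emph{Approximation properties of slice-matching operators}, arXiv:2310.10869.
\bibitem{LSW} Y. Lu, D. Slep\v{c}ev and L. Wang, \emph{Birth--death dynamics for sampling: global convergence, approximations and their asymptotics}, Nonlinearity 36 (2023).
\bibitem{OV} F. Otto and C. Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. 173 (2000).
\bibitem{PS} S. Park and D. Slep\v{c}ev, \emph{Geometry and analytic properties of the sliced Wasserstein space}, arXiv:2311.05134.
\bibitem{PKD} F. Piti\'e, A. Kokaram and R. Dahyot, \emph{Automated colour grading using colour distribution transfer}, Comput. Vis. Image Underst. 107 (2007).
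\bibitem{TBN} G. Thurin, C. Boyer and K. Nadjahi, \emph{Convergence rates for distribution matching with sliced optimal transport}, arXiv:2602.10691.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:eq}}\label{app:limit}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Write $F_0=F(\sigma_0)$ and $v_t^\tau=v_{\lceil t/\tau\rceil}$. Summing \eqref{eq:descent} gives
\begin{equation}\label{eq:action}
\int_0^\infty I(\rho^\tau_t)\,dt\le n\int_0^\infty\!\!\int(v^\tau_t)^2d\hat\rho^\tau_t\,dt\le2F_0 .
\end{equation}
By Cauchy--Schwarz, $nSW_2^2(\rho^\tau_t,\rho^\tau_{t'})\le2(|t-t'|+\tau)F_0$. The curves lie in the weakly compact set $\{F\le F_0\}$, and $SW_2$ is weakly lower semicontinuous. The Arzel\`a--Ascoli theorem in the form \cite[Proposition 3.3.1]{AGS} gives a convergent subsequence. Every limit satisfies \eqref{eq:holder}.

Now fix a convergent sequence and $T<\infty$. Write $\rho^\tau_t=g^\tau_t\gamma$ and $\rho_t=g_t\gamma$. By Rellich's theorem and tightness, the densities with $F\le F_0$ and $I\le L$ form a relatively compact subset of $L^1(\gamma)$. Thus, for each $t$,
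\[
\|g^\tau_t-g_t\|_{L^1(\gamma)}\,1_{\{I(\rho_t^\tau)\le L\}}\to0 .
\]
By \eqref{eq:action}, the times with $I(\rho_t^\tau)>L$ have measure at most $2F_0/L$. Letting $L\to\infty$, we get $g^\tau\to g$ in $L^1(dt\,d\gamma)$ on $(0,T)$. Therefore $m^\tau:=\cR g^\tau$ converges to $m:=\cR g$ in $L^1(dt\,d\hat\gamma)$, and $\sqrt{m^\tau}\to\sqrt m$ in $L^2$.

By \eqref{eq:action}, a subsequence of $z^\tau=v^\tau\sqrt{m^\tau}$ converges weakly in $L^2((0,\infty)\times\HH)$ to some $z$ with $n\|z\|_2^2\le2F_0$. Put $v=z/\sqrt m$ on $\{m>0\}$, and $v=0$ elsewhere. Then $v^\tau m^\tau\rightharpoonup vm$ in $L^1$ on $(0,T)$. For $\phi\in C_c^\infty(\HH)$, Taylor's formula gives
\[
\Big|\int\phi\,d(\hat\sigma_k-\hat\sigma_{k-1})-\tau\int v_k\,\partial_s\phi\,d\hat\sigma_k\Big|\le\tfrac12\|\partial_s^2\phi\|_\infty SW_2^2(\sigma_k,\sigma_{k-1}).
\]
These errors sum to $O(\tau)$. Using a time-dependent $\phi$ and summing by parts, we obtain the first equation in \eqref{eq:system}.

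For the second, let $\xi\in C_c^\infty((0,T)\times\R^n;\R^n)$. Put $y^\tau=\theta\cdot\cR(g^\tau\xi)/\sqrt{m^\tau}$, with value zero where $m^\tau=0$, and define $y$ from $g$ in the same way. Then $|y^\tau|\le\|\xi\|_\infty\sqrt{m^\tau}$ and $y^\tau\to y$ in measure, so $y^\tau\to y$ in $L^2$. Hence
\[
\iint\cB v^\tau\cdot\xi\,d\rho_t^\tau dt=n\iint z^\tau y^\tau d\hat\gamma\,dt\longrightarrow n\iint zy\,d\hat\gamma\,dt=\iint\cB v\cdot\xi\,d\rho_tdt .
\]
The time integral of the left side of \eqref{eq:EL} converges because $g^\tau\to g$ in $L^1$. This proves the second equation.
\end{proof}

\section{Proofs for Section \ref{sec:lsi}}\label{app:radon}

\begin{proof}[Proof of Lemma \ref{lem:back}]
It suffices to show that every Borel set $A\subset\R^n$ satisfies
\begin{equation}\label{eq:six}
\|\cR1_A\|_{L^6(\hat\gamma)}\le2\gamma(A)+e^{-c_0n}.
\end{equation}
Indeed, we may assume $\|\phi\|_{6/5}=1$. For $A=\{\cR^*\phi>3\}$ we then get $3\gamma(A)\le\int\phi\,\cR1_A\,d\hat\gamma\le2\gamma(A)+e^{-c_0n}$.

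To prove \eqref{eq:six} we compare several points on a common random hyperplane with independent points, a device used by Hall and Li \cite{HL}. Let $Z$ be a standard Gaussian $n\times6$ matrix. Let $\theta\sim u$ and $s\sim N(0,1)$, with all three independent. For $z\in\R^6$ put
\[
X_z=\theta z^t+(\Id-\theta\theta^t)Z,
\]
and let $\mathbf1=(1,\dots,1)^t$. Then $\|\cR1_A\|_6^6$ is the probability that all six columns of $X_{s\mathbf1}$ lie in $A$.

For a fixed matrix $X$ with invertible Gram matrix $G=X^tX$, the vector $X^t\theta$ has density
\[
q_X(z)=\frac{\Gamma(n/2)}{\pi^3\,\Gamma(n/2-3)}(\det G)^{-1/2}\big(1-z^tG^{-1}z\big)_+^{(n-8)/2}.
\]
The vector $Z^t\theta$ has the standard Gaussian density $\varphi$ on $\R^6$, and the law of $Z$ given $Z^t\theta=z$ is that of $X_z$. By Bayes' formula, on matrices of rank six the law of $X_z$ has density $q_X(z)/\varphi(z)$ with respect to $\gamma^{\otimes6}$. This holds at first for a.e.\ $z$. It extends to every $z$, because both sides are continuous in $z$ when tested against a continuous function with compact support in the matrices of rank six.

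Let $\Omega=\{X:\frac n2\Id\le X^tX\le\frac{21n}{20}\Id\}$. Take $n$ so large that $\frac{20(n-8)}{21n}\ge\frac{11}{12}$. The constant in $q_X$ is at most $(n/2\pi)^3$, so
\[
q_X(z)/\varphi(z)\le8e^{|z|^2/24}\qquad(X\in\Omega).
\]
Thus, on $\Omega$, the law of $X_{s\mathbf1}$ has density at most $8\,\mathbb Ee^{s^2/4}=8\sqrt2$.

The Gram matrix of $X_{s\mathbf1}$ is $s^2\mathbf1\mathbf1^t+W$, where $W$ is a $6\times6$ Wishart matrix with $n-1$ degrees of freedom. Bernstein's inequality for the entries of $W$ and the Gaussian tail of $s$ give $\mathbb P(X_{s\mathbf1}\notin\Omega)\le e^{-6c_0n}$ for large $n$. Hence
\[
\|\cR1_A\|_6^6\le8\sqrt2\,\gamma(A)^6+e^{-6c_0n},
\]
which implies \eqref{eq:six}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
The right side is at most $C\|\nabla g\|_{L^2(\gamma)}$, so by density we may assume $g\in C_c^\infty$. Write $\mathbb E_{\theta,s}$ for the expectation under $\gamma$ conditioned on $\theta\cdot x=s$. Then $\partial_s\cR g=\mathbb E_{\theta,s}[\theta\cdot\nabla g]$.

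For every rotation $O$ we have $\cR g(O\theta,s)=\cR(g\circ O)(\theta,s)$. Let $y\perp\theta$ be a unit vector, and differentiate along the rotations generated by $y\theta^t-\theta y^t$. This gives
\[
y\cdot\nabla_\theta\cR g=\mathbb E_{\theta,s}\big[(\theta\cdot x)(y\cdot\nabla g)-(y\cdot x)(\theta\cdot\nabla g)\big].
\]
Consequently
\[
|\nabla\cR g|\le\mathbb E_{\theta,s}\Big[\Big(1+\frac{|x|}{\sqrt n}\Big)|\theta\cdot\nabla g|+\frac{|\theta\cdot x|}{\sqrt n}|\nabla g|\Big].
\]
Integrate over $B$ and write the result as an integral against $u\otimes\gamma$. For fixed $x$, the direction ranges over $\{\theta:(\theta,\theta\cdot x)\in B\}$, a set of measure $\cR^*1_B(x)$. The claim follows from \eqref{eq:sphere}, applied to the vectors $\nabla g(x)$ and $x$.
\end{proof}

\section{Proofs for Section \ref{sec:rates}}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix a smooth, odd, nondecreasing function $\phi:\R\to[-1,1]$ with $\phi=1$ on $[1,\infty)$. Then $\int\phi\,dN(y,1)\ge2/3$ for $y\ge2$.

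(1) The solution is the law of the Langevin diffusion with invariant measure $\mu$. Since $\gamma_+\le2\mu$, we have $F(\rho_0)\le\log2$ and $\rho_t\le2\mu$. Hence
\begin{align*}
\Big|\frac d{dt}\int\phi(x_1)\,d\rho_t\Big|&=\Big|\int(\phi''-\phi'\partial_1V)\,d\rho_t\Big|\\
&\le CR\,\mu\{|x_1|\le1\}\le Ce^{-(R-1)^2/2}.
\end{align*}
So $\int\phi(x_1)\,d(\rho_t-\mu)\ge1/2$ for $t\le ce^{(R-1)^2/2}$. Pinsker's inequality gives $F(\rho_t)\ge1/8$.

(2) For $0<\eps\le1$ take
\[
\rho_0=\mu+\tfrac\eps2(\gamma_+-\gamma_-)=(1+\eps\tanh Rx_1)\,\mu .
\]
Then $F(\rho_0)\le\eps^2$. By the hypothesis and \eqref{eq:holder}, some sliced flow satisfies
\begin{equation}\label{eq:budget}
F(\rho_t)\le\eps^2/8,\qquad nSW_2^2(\rho_0,\rho_t)\le2t\eps^2 .
\end{equation}
Since $\int e^{\lambda x_1}d\mu\le e^{\lambda^2(1+R^2)/2}$, the entropy inequality gives $\int x_1d\rho_t\le\frac\eps2\sqrt{1+R^2}$. On the other hand $\int x_1d\rho_0=\eps R$. The quantity $nSW_2^2$ dominates the squared distance between the means. Thus $2t\eps^2\ge\eps^2R^2/6$, which is the first bound.

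Next let $2/R\le a<1$, and consider a direction with $\theta\cdot e_1\ge a$. We have $\int\phi\,d\rho_0^\theta\ge2\eps/3$, while $\int\phi\,d\rho_t^\theta\le\eps/2$ by Pinsker's inequality. Also
\[
\|\phi'\|_{L^2(\rho_0^\theta)}\le\beta:=Ce^{-(aR-1)^2/4}.
\]
Let $w=W_2(\rho_0^\theta,\rho_t^\theta)$. Taylor's formula along an optimal coupling gives $\eps/6\le\beta w+Cw^2$. If $\eps$ is small in terms of $\beta$, this forces $w\ge\eps/(12\beta)$. Integrating over these directions and using \eqref{eq:budget}, we find
\[
t\ge cn\,u\{\theta\cdot e_1\ge a\}\,e^{(aR-1)^2/2}.
\]
For fixed $a$, the spherical cap has measure $(1-a^2)^{n/2}e^{o(n)}$. Taking $R=r\sqrt n$ and $a^2=1-r^{-2}$ gives the second bound.
\end{proof}

\end{document}
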